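# A Short Proof of Strong Consistency in Nonparametric Detection

Claude

*Autonomous unpublished manuscript*

**Abstract** Györfi and Walk showed that a partition-based test decides, with almost surely finitely many errors, which of two nominal distributions is nearer in total variation to the sampling distribution. We prove their theorem from one closed set and a one-line binomial bound, without densities or any approximation theorem for partitions. The argument also applies to their recursive test.

## 1 Half Space Hypotheses Tested by Cell Frequencies

Two nominal distributions $\nu_0,\nu_1$ on $\mathbb R^d$ are given, and the observations $X_1,X_2,\dots$ are i.i.d. with an unknown distribution $\mu$. Write

$$V(\mu,\nu)=\sup_{B\text{ Borel}}|\mu(B)-\nu(B)|$$

for the total variation distance. The task is to decide between

$$H_0=\{\mu: V(\mu,\nu_0)<V(\mu,\nu_1)\}\quad\text{and}\quad H_1=\{\mu: V(\mu,\nu_1)<V(\mu,\nu_0)\}.$$

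A test is *strongly consistent* if, for every $\mu\in H_0\cup H_1$, it almost surely (a.s.) errs for only finitely many sample sizes. For general criteria for the existence of such tests, see Dembo and Peres [8] and Boeken et al. [6]. Our subject is the particular test of Györfi and Walk [12].

Let $\mathcal P_n$ be a partition of $\mathbb R^d$ into $m_n$ Borel cells, let $\mu_n$ be the empirical distribution of $X_1,\dots,X_n$, and put

$$L_{n,j}=\sum_{A\in\mathcal P_n}|\mu_n(A)-\nu_j(A)|,\qquad j=0,1.$$

The test chooses $H_0$ when

$$L_{n,0}<L_{n,1},\tag{1}$$

and $H_1$ otherwise. The partitions are *asymptotically fine* if, for each ball $S$ about the origin, the largest diameter of a cell of $\mathcal P_n$ meeting $S$ tends to zero. In particular, for every $x$, the diameter of the cell $A_n(x)$ containing $x$ then tends to zero.

Let $\mathcal U_n$ be the family of the $2^{m_n}$ unions of cells. The differences $\mu_n(A)-\nu_j(A)$ sum to zero, so collecting the positive ones, or the negative ones, gives

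$$\tfrac12L_{n,j}=\max_{B\in\mathcal U_n}\big(\mu_n(B)-\nu_j(B)\big)=\max_{B\in\mathcal U_n}\big(\nu_j(B)-\mu_n(B)\big).\tag{2}$$

We also use the regularity of Borel probability measures on a metric space: the measure of a Borel set is the supremum of the measures of its closed subsets (Billingsley [5, Theorem 1.1]).

**Theorem 1** (Györfi and Walk [12, Theorem 22.1]) *If the partitions are asymptotically fine and $m_n/n\to0$, then (1) defines a strongly consistent test.*

*Proof* Let $\mu\in H_0$ and $v=V(\mu,\nu_0)$. Since $V(\mu,\nu_1)>v$, there are a Borel set $F$ and an $\epsilon>0$ with $\mu(F)-\nu_1(F)>v+2\epsilon$ (take a complement to fix the sign). By regularity of $\mu$ we may take $F$ closed, since shrinking $F$ cannot increase $\nu_1(F)$.

Let $F_n\supseteq F$ be the union of the cells of $\mathcal P_n$ that meet $F$. A point $x\notin F$ is at positive distance from $F$, so it lies outside $F_n$ for all large $n$. Hence $\nu_1(F_n)\to\nu_1(F)$ by dominated convergence, while $\mu(F_n)\ge\mu(F)$. Thus, for all large $n$,

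$$\mu(F_n)-\nu_1(F_n)>v+2\epsilon.\tag{3}$$

For such $n$ the decision is correct whenever

$$\mu_n(B)\ge\mu(B)-\epsilon\quad\text{for all }B\in\mathcal U_n,\tag{4}$$

because (2), (3) and (4) give

$$\tfrac12L_{n,0}=\max_{B\in\mathcal U_n}\big(\nu_0(B)-\mu_n(B)\big)\le v+\epsilon<\mu_n(F_n)-\nu_1(F_n)\le\tfrac12L_{n,1}.\tag{5}$$

For a single $B$ with $\mu(B)=p$, Markov's inequality for $e^{-\epsilon n\mu_n(B)}$ yields

$$\mathbb P\{\mu_n(B)<p-\epsilon\}\le e^{n\epsilon(p-\epsilon)}(1-p+pe^{-\epsilon})^n\le e^{-n\epsilon^2/2},\tag{6}$$

since $1-p+pe^{-\epsilon}\le1-p\epsilon+\epsilon^2/2\le e^{-p\epsilon+\epsilon^2/2}$. So (4) fails with probability at most $2^{m_n}e^{-n\epsilon^2/2}$. This is summable because $m_n/n\to0$, and by the Borel–Cantelli lemma a.s. $L_{n,0}<L_{n,1}$ for all large $n$. Under $H_1$, exchange the indices $0$ and $1$. □

As noted in [12], the theorem extends to countably infinite partitions for which every ball about the origin meets only $o(n)$ cells. To obtain this here, choose $F$ and $\epsilon$ with $3\epsilon$ in place of $2\epsilon$, and a ball $S$ with $\nu_0(S^c)\le\epsilon$. Require the inequality in (4) only for $F_n$ and for unions of cells that meet $S$, which makes $2^{o(n)}$ sets. Removing from $B\in\mathcal U_n$ the cells that miss $S$ lowers $\nu_0(B)-\mu_n(B)$ by at most $\epsilon$. Therefore (5) holds with $v+2\epsilon$ in the middle, and the proof ends as before.

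## 2 Half Space Hypotheses Tested by a Recursive Histogram

The proof of Theorem 1 is complete. We now apply it to the recursive variant in [12]. Let the partitions be countably infinite, with cells of finite positive Lebesgue measure $\lambda$, and put

$$h_n=\inf_{A\in\mathcal P_n}\lambda(A),\qquad Z_i(x)=\frac{\mathbb I_{\{X_i\in A_i(x)\}}}{\lambda(A_i(x))},\qquad f_n=\frac1n\sum_{i=1}^nZ_i.$$

The function $Z_i$ is the uniform density on $A_i(X_i)$, so $f_n$ is the density of a distribution $\mu_n^*$. The recursive test is (1) with $\mu_n^*$ in place of $\mu_n$.

**Theorem 2** (Györfi and Walk [12, Theorem 22.2]) *If the partitions are asymptotically fine, $\sum_n1/(n^2h_n)<\infty$, and $\mu$ has a density $f$, then the recursive test is strongly consistent.*

*Proof* The implication from (4) to (5) holds for countable partitions and for any distribution in place of $\mu_n$. For every Borel set $B$,

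$$\mu(B)-\mu_n^*(B)\le\int(f-f_n)^+\le\int|f-\mathbb Ef_n|+\int\min\{f,|f_n-\mathbb Ef_n|\}.$$

It is thus enough to show that the last two integrals tend to zero a.s.

For the first, let $T_i$ be the linear contraction of $L_1(\lambda)$ that averages a function over each cell of $\mathcal P_i$. Let $K$ be compact, and let $K_i$ be the union of the cells of $\mathcal P_i$ meeting $K$. For each $\delta>0$, the set $K_i$ eventually lies within distance $\delta$ of $K$, so $\lambda(K_i\setminus K)\to0$. Since $T_i$ fixes $\mathbb I_{K_i}$,

$$\|T_i\mathbb I_K-\mathbb I_K\|_1\le2\lambda(K_i\setminus K)\to0.$$

Indicators of compact sets span a dense subspace of $L_1(\lambda)$. Hence $T_if\to f$ in $L_1(\lambda)$, and the same holds for $\mathbb Ef_n=\frac1n\sum_{i\le n}T_if$.

For the second, $\int Z_i^2\le1/h_i$ gives

$$\int\sum_{i=1}^\infty\frac{\mathbb E\{Z_i(x)^2\}}{i^2}\,dx<\infty,$$

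so the series is finite for almost every $x$. Kolmogorov's strong law states that $\frac1n\sum_{i\le n}(Y_i-\mathbb EY_i)\to0$ a.s. for independent real $Y_i$ with $\sum_i\operatorname{Var}(Y_i)/i^2<\infty$. Thus $f_n(x)-\mathbb Ef_n(x)\to0$ a.s. for almost every $x$. By Fubini's theorem, a.s. this convergence holds almost everywhere. Dominated convergence, with bound $f$, finishes the proof. □

## 3 Discussion

### 3.1 Comparison with the Earlier Proof

The only earlier proof of Theorem 1 known to us is the one in [12]. It rests on two quoted results. The first, taken from Biau and Györfi [4] (see also Barron et al. [2]), is

$$\sum_{A\in\mathcal P_n}|\mu(A)-\nu(A)|\to2V(\mu,\nu)\tag{7}$$

for arbitrary distributions $\mu,\nu$. It is applied to both $\nu_0$ and $\nu_1$. The customary proof of (7) takes a Radon–Nikodym derivative of $\mu-\nu$ and expresses $V$ through its $L_1$ norm. It then approximates the derivative by uniformly continuous functions, proves the limit for these, and controls the approximation error over all partitions.

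None of these steps occurs in our proof of Theorem 1. The distance to the nearer distribution needs only an upper bound, which comes from the definition of $V$. The distance to the farther one needs only a lower bound, which the single set $F_n$ supplies. This is the main simplification.

The second quoted result is the deviation inequality of Beirlant et al. [3] and Biau and Györfi [4] for $\sum_A|\mu_n(A)-\mu(A)|$. We keep the standard union bound over $\mathcal U_n$ that underlies it. The usual appeal to Hoeffding's inequality [13] is replaced by (6), which needs only $e^{-\epsilon}\le1-\epsilon+\epsilon^2/2$.

For Theorem 2, the proof in [12] quotes (7), Abou-Jaoude's theorem, a strong law in Hilbert space, and a lemma of Györfi and Masry that passes from $L_2$ to $L_1$. The proof above uses only the real-valued strong law and basic integration theory.

### 3.2 Sources of the Ideas

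The individual tools are classical. Identity (2) is the discrete form of Scheffé's identity [14], and (6) is an instance of Chernoff's method [7]. Approximating a closed set from outside is the device used to prove the portmanteau theorem [5].

Devroye et al. [10] use a single separating set to test narrower hypotheses. Their set is determined by $\nu_0,\nu_1$ and is part of the test, whereas $F$ depends on $\mu$ and appears only in the proof.

In Sect. 2, the convergence $T_if\to f$ is due to Abou-Jaoude [1]. The passage from pointwise to integrated a.s. convergence follows Glick [11], and Devroye [9] used it for recursive kernel estimates.

### 3.3 Error Exponent

Put $\gamma=|V(\mu,\nu_1)-V(\mu,\nu_0)|$. Every $\epsilon\in(0,\gamma/2)$ is admissible in the proof of Theorem 1, so

$$\limsup_{n\to\infty}\frac1n\log\mathbb P\{\text{error at sample size }n\}\le-\gamma^2/8.$$

This is the exponent obtained in [12]. Using Hoeffding's bound $e^{-2n\epsilon^2}$ in (6) improves the right-hand side to $-\gamma^2/2$.

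### 3.4 Weaker Conditions

The proof of Theorem 1 uses fineness only to obtain $\nu_j(F_n)\to\nu_j(F)$, and it uses no property of $\mathbb R^d$ beyond its metric. The theorem therefore holds on any metric space, provided that $m_n/n\to0$ and

$$\operatorname{diam}A_n(x)\to0\quad\text{for }(\nu_0+\nu_1)\text{-almost every }x.$$

This condition involves only the two known distributions. For example, a fixed Borel set that is null for both $\nu_0$ and $\nu_1$ may be kept as a single cell for all $n$, however much mass $\mu$ gives it.
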